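# Estimating the optimal value versus solving a stochastic program: the critical exponent 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a stochastic program can be solved from a sample whenever its optimal value is well estimated by the sample average approximation. Costs take values in $[0,1]$ and are continuous on a compact metric feasible set. Errors are measured in the worst case over all distributions. The answer depends on the order of the bias, and the critical exponent is $2/3$. If the bias of the sample optimal value is $o(N^{-2/3})$, then some, possibly randomized, method has regret tending to zero, at a rate that depends only on the bound on the bias. This is an existence result, and the rate is not explicit. In the other direction, we construct an infinite dimensional convex quadratic program with bias $N^{-2/3+o(1)}$ for which every method has worst case regret at least $5/12$, at every sample size. For that program the usual confidence interval for the optimal value is asymptotically exact, uniformly over distributions with asymptotic variance bounded away from zero.

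## 1 Introduction

Our subject is the stochastic program

$$\operatorname*{Min}_{x\in S}\ g(x,P):=\int_\Omega g(x,\omega)\,P(d\omega), \tag{1.1}$$

and its sample average approximation

$$\operatorname*{Min}_{x\in S}\ g(x,\hat P_N)=N^{-1}\sum_{i=1}^N g(x,\omega_i). \tag{1.2}$$

Here $\hat P_N$ is the empirical measure of an i.i.d. sample $\omega_1,\dots,\omega_N$ from $P$. By a *problem* we mean a triple $(S,\Omega,g)$ with the following properties.

(A1) $S$ is a compact metric space and $\Omega$ is a measurable space.

(A2) $g:S\times\Omega\to[0,1]$ is continuous in $x$ and measurable in $\omega$.

We assume no convexity, no Lipschitz condition and no bound on the dimension. The distribution $P$ is arbitrary and is accessible only through the sample.

For a finite measure $\mu$ put $v(\mu):=\min_{x\in S}g(x,\mu)$, and let $\hat v_N:=v(\hat P_N)$. The variance of $\hat v_N$ is always $O(N^{-1})$, because one observation changes it by at most $1/N$. Its quality as an estimator is therefore decided by the *bias*

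$$\beta_N(P):=v(P)-\mathbb E_P\hat v_N,\qquad \beta_N:=\sup_P\beta_N(P). \tag{1.3}$$

A *method* is any measurable, possibly randomized, rule that produces a point $\tilde x_N\in S$ from the sample. The *minimax regret* is

$$r_N:=\inf_{\text{methods}}\ \sup_P\ \big[\mathbb E_P\,g(\tilde x_N,P)-v(P)\big]. \tag{1.4}$$

It is nonincreasing in $N$. We call the problem *solvable* if $r_N\to0$.

For a fixed $P$ and $S\subset\mathbb R^m$, Shapiro [18] treats values and solutions together by the Delta method. A first order expansion of the optimal value function gives the limit law of $\hat v_N$. Under further regularity conditions, a second order expansion gives an asymptotic bias of order $N^{-1}$ together with the limit law of the optimal solutions. The two are linked because the derivative of the optimal value function is evaluation at the optimal solution. This raises the question whether the link survives without regularity conditions. Is a small bias by itself enough to make a problem solvable? Three examples set the scene.

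**Example 1.1** Suppose that $S$ is a convex subset of a Hilbert space, and that $g(\cdot,\omega)$ is Lipschitz continuous and strongly convex with constants independent of $\omega$. Then $\beta_N$ and $r_N$ are both $O(N^{-1})$, whatever the dimension [17]. The proof derives both bounds from stability of the solutions. It does not deduce one from the other.

**Example 1.2** Let $\Omega=\mathbb N$, $S=[0,1]^{\mathbb N}$ and $g(x,\omega)=(1-x_\omega)^2$. Then $\beta_N=r_N=0$. Yet the indicator of the sample is an optimal solution of (1.2), and its regret is close to one when $P$ is widely spread. So a bound on the bias cannot control all solutions of (1.2). This is why (1.4) allows arbitrary methods.

**Example 1.3** In monotone regression, $S$ consists of the nondecreasing functions $x:\mathbb Q\to[0,1]$, a scenario is a pair $(t,y)\in\mathbb Q\times\{0,1\}$, and the cost is $(y-x(t))^2$. The squared error of monotone least squares has the order $N^{-2/3}$ (see, e.g., Zhang [20]). This problem is solvable, but it will turn out to govern the unsolvable ones.

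One implication is known in general: Shalev-Shwartz, Shamir, Srebro and Sridharan [17] proved that solvability implies $\beta_N\to0$. In special settings there are results in the other direction. For linear costs with Gaussian noise, Yang and Yuan [19, Proposition 2.1] show that the minimax regret is equivalent to a Gaussian width divided by $\sqrt N$, which is also the worst case bias in that model. For binary classification, Kothari and Livni [12] turn tests about the optimal value into predictors.

There are also known gaps. Under distributional assumptions, Kong and Valiant [11] estimate the optimal value of a regression problem, by a special estimator, from far fewer observations than are needed to solve it. Ben-David et al. [3] give a problem with constant optimal value whose solvability is independent of the usual axioms of set theory. That example violates our compactness assumption.

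We show that under (A1)–(A2) the converse to the theorem of [17] has a critical exponent.

* If $\liminf_N N^{2/3}\beta_N=0$, then the problem is solvable, and the regret can be bounded in terms of the bias alone (theorem 3.1). In particular, a bias of order $N^{-1}$, if it holds uniformly in $P$, forces solvability.
* There is an infinite dimensional convex problem with $\beta_N=N^{-2/3+o(1)}$ and $r_N\ge5/12$ for all $N$ (theorem 4.2). Its bias is negligible on the scale $N^{-1/2}$, uniformly in $P$, and still it cannot be solved.

In section 2 we show that an unsolvable problem with vanishing bias contains long configurations which resemble example 1.3. In section 3 we show that such configurations force a bias of order at least $N^{-2/3}$. Section 4 contains the counterexample. It is built on complexes constructed by Januszkiewicz and Świątkowski [10]. Brukhim et al. [4] first used complexes of this kind to obtain an unsolvable classification problem. Our contribution in that section is the control of the optimal value.

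## 2 The Bayesian reduction

The function $v$ is concave and positively homogeneous. Consequently $\beta_N(P)$ is nonnegative and nonincreasing in $N$ (Mak, Morton and Wood [14]). The bias also controls averages of random measures.

**Lemma 2.1** *Let $\mu_1,\dots,\mu_N$ be i.i.d. random probability measures on $\Omega$, taking finitely many values, with mean $P$ and average $\bar\mu$. Then $0\le v(P)-\mathbb E v(\bar\mu)\le\beta_N$.*

**Proof.** Draw $\omega_i$ from $\mu_i$, independently. This gives an i.i.d. sample from $P$. By Jensen's inequality, $\mathbb E\hat v_N\le\mathbb Ev(\bar\mu)\le v(P)$. ∎

The next lemma is the classical minimax argument. We include it because $\Omega$ is arbitrary.

**Lemma 2.2** *Suppose that $r_T>\gamma$. Then there is a prior on finitely many finitely supported distributions $P_\theta$ such that*

$$\mathbb E v(\bar P)\ge \mathbb E v(P_\theta)+\gamma, \tag{2.1}$$

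*where $\bar P$ is the posterior mean of $P_\theta$ given $T$ observations from $P_\theta$.*

**Proof.** Take $\varepsilon>0$ with $r_T>\gamma+2\varepsilon$. The space $C(S)$ is separable. Hence there are a countable set $\Omega_0\subset\Omega$ and a measurable map $\tau:\Omega\to\Omega_0$ with $\sup_x|g(x,\omega)-g(x,\tau\omega)|\le\varepsilon$ for all $\omega$.

A method for distributions on $\Omega_0$ can be applied to $\tau\omega_1,\dots,\tau\omega_T$, and this increases its worst case regret by at most $2\varepsilon$. So every such method has regret greater than $\gamma$ at some distribution on $\Omega_0$. The regret is continuous in total variation, so that distribution can be taken finitely supported.

These methods are maps from $\Omega_0^T$ to the probability measures on $S$. They form a compact convex set in the product of the weak topologies. The regret at a finitely supported distribution is a continuous affine function on this set. By compactness there are $P_1,\dots,P_q$ such that every method has regret greater than $\gamma$ at one of them.

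The regret vectors thus form a compact convex subset of $\mathbb R^q$ disjoint from $(-\infty,\gamma]^q$. Separation gives a prior under which every method has average regret greater than $\gamma$. For the method that minimizes $g(\cdot,\bar P)$ this gives (2.1). ∎

By an *experiment* we mean a random parameter $\theta$, observations $Z_1,Z_2,\dots$ which are i.i.d. given $\theta$, and a rule assigning a probability measure $\mu(z)$ on $\Omega$ to each possible observation $z$. The parameter and the observations take finitely many values. We write $Q_\theta:=\mathbb E[\mu(Z_1)\mid\theta]$.

Inequality (2.1) says that no decision suits the whole posterior. When the bias is small, we can arrange that no decision suits even two draws from the posterior.

**Lemma 2.3** *Let $0<\gamma<1$, and let $M,J,L$ be positive integers. Suppose that:* (i) *$\beta_M\le\gamma/4$,* (ii) *$M^22^{-J}\le\gamma/4$,* (iii) *$r_{JL}>\gamma$. Put $\kappa:=\gamma/(2J)$. Then there is an experiment in which two independent draws $\theta,\theta'$ from the posterior given $Z_1,\dots,Z_L$ satisfy*

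$$\mathbb E\, v\big(\tfrac12(Q_\theta+Q_{\theta'})\big)\ge \mathbb E\, v(Q_\theta)+\kappa. \tag{2.2}$$

**Proof.** Take the prior of lemma 2.2 with $T=JL$. To each node $u\in\{0,1\}^j$, $0\le j\le J$, of a binary tree we attach a parameter $\theta_u$ and a list $D_u$ of $jL$ scenarios. At the root the list is empty and the parameter is drawn from the prior.

Given level $j$, proceed independently at each node $u$. Append $L$ new observations from $P_{\theta_u}$ to $D_u$, and give the resulting list to both children. Then draw $\theta_{u0}$ and $\theta_{u1}$ independently from the posterior given that list.

By induction, each pair $(\theta_u,D_u)$ is distributed as a parameter from the prior together with its sample of size $jL$. Moreover, given the collection $\mathcal D_j$ of all lists at level $j$, the parameters at that level are independent and have their posterior laws. Define

$$Q^{(j)}:=2^{-j}\sum_{u\in\{0,1\}^j}P_{\theta_u}.$$

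Condition on $\mathcal D_J$. Let $\bar P_u$ be the posterior mean at the leaf $u$, and let $\bar Q$ be the average of the $\bar P_u$. Generate $M$ observations from $Q^{(J)}$ by choosing $M$ leaves uniformly and independently, and drawing one scenario at each chosen leaf. If the leaves are distinct, the scenarios are conditionally independent with laws $\bar P_u$. Hence the law of this sample is within total variation distance $M^22^{-J}$ of the law of an i.i.d. sample from $\bar Q$.

The bias at $Q^{(J)}$ is nonnegative and $0\le v\le1$ on probability measures. Therefore

$$\mathbb E[v(Q^{(J)})\mid\mathcal D_J]\ \ge\ v(\bar Q)-\beta_M-M^22^{-J}\ \ge\ 2^{-J}\sum_u v(\bar P_u)-\gamma/2 .$$

By (2.1) it follows that $\mathbb Ev(Q^{(J)})\ge\mathbb Ev(Q^{(0)})+\gamma/2$. So for some $j<J$ and some value of $\mathcal D_j$,

$$\mathbb E[v(Q^{(j+1)})-v(Q^{(j)})\mid\mathcal D_j]\ge\kappa. \tag{2.3}$$

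Fix this value. As the new parameter take the vector $(\theta_u)_{u\in\{0,1\}^j}$, with its conditional law as prior. An observation $Z$ consists of one independent scenario from each $P_{\theta_u}$, and $\mu(Z)$ is the empirical measure of these scenarios. The posterior is a product over $u$. Thus $(\theta_{u0})_u$ and $(\theta_{u1})_u$ are two independent draws from the posterior given $L$ observations, and (2.3) becomes (2.2). ∎

We now define the configurations mentioned in the introduction. Given probability measures $A_1,B_1,\dots,A_n,B_n$ on $\Omega$, consider the excess costs

$$a_t(x):=g(x,A_t)-v(A_t),\qquad b_t(x):=g(x,B_t)-v(B_t).$$

They lie in $[0,1]$. We say that the measures form an *$\varepsilon$-ladder of length $n$ with gap $\kappa$* if the following conditions hold.

(L1) $a_t(x)+b_t(x)\ge\kappa$ for all $x\in S$ and all $t$.

(L2) For each $s=0,\dots,n$ there is $x_s\in S$ such that $a_t(x_s)\le\varepsilon$ for $t\le s$, and $b_t(x_s)\le\varepsilon$ for $t>s$.

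Any subsequence of the pairs of a ladder is again a ladder. In example 1.3, the point masses at $(t,0)$ and $(t,1)$, $t=1,\dots,n$, form a $0$-ladder with gap $1/2$.

**Proposition 2.4** *Let $n\ge2$ and $0<\varepsilon<1$. Suppose that the assumptions of lemma 2.3 hold with $L=(n-1)K$, where $\beta_K\le\kappa\varepsilon/(8n^2)$. Then the problem has an $\varepsilon$-ladder with gap $\kappa$ and length at least $\kappa n/2$.*

**Proof.** In the experiment of lemma 2.3, call a group of $K$ observations a *block*. Draw $\theta_0$ from the prior, and draw independent blocks $Y_1,\dots,Y_n$ under $\theta_0$. We replace these blocks one at a time. For $s=1,\dots,n$, draw $\theta_s$ from the posterior given

$$X_1,\dots,X_{s-1},Y_{s+1},\dots,Y_n, \tag{2.4}$$

using fresh randomness, and then draw a new block $X_s$ under $\theta_s$.

By induction, $(\theta_s;X_1,\dots,X_s,Y_{s+1},\dots,Y_n)$ has the same law for every $s$. It follows that $\theta_{s-1}$ and $\theta_s$ are two independent draws from the posterior given the $L$ observations in (2.4). Also, $Y_s$ is independent of (2.4) given $\theta_{s-1}$. Hence, given $(\theta_{s-1},\theta_s)$, the blocks $Y_s$ and $X_s$ are independent and are distributed under $\theta_{s-1}$ and $\theta_s$, respectively.

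Let $A_t$ and $B_t$ be the averages of $\mu(Z)$ over the blocks $X_t$ and $Y_t$. Let $x_s$ be a minimizer of $g(\cdot,Q_{\theta_s})$, chosen as a function of $\theta_s$. By lemma 2.1, each of the $n(n+1)$ excess costs that occur in (L2) has expectation at most $\beta_K$. By Markov's inequality, (L2) fails with probability at most $n(n+1)\beta_K/\varepsilon\le\kappa/4$.

Next consider

$$h_t:=\min_{x\in S}[a_t(x)+b_t(x)]=2v\big(\tfrac12(A_t+B_t)\big)-v(A_t)-v(B_t)\in[0,1].$$

Given $(\theta_{t-1},\theta_t)$, the measure $\frac12(A_t+B_t)$ is an average of $K$ i.i.d. random measures with mean $\frac12(Q_{\theta_{t-1}}+Q_{\theta_t})$. Lemma 2.1 and (2.2) give

$$\mathbb Eh_t\ge2\kappa-2\beta_K\ge7\kappa/4.$$

So there is an outcome for which (L2) holds and $n^{-1}\sum_th_t\ge3\kappa/2$. For this outcome at least $\kappa n/2$ indices have $h_t\ge\kappa$. We keep these indices. ∎

## 3 Small bias of the optimal value and solvability

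In this section we prove the positive result. It is uniform over all problems that obey a given bound on the bias.

**Theorem 3.1** *Let $\bar\beta_N$ be nonnegative numbers such that*

$$\liminf_{N\to\infty}N^{2/3}\bar\beta_N=0. \tag{3.1}$$

*Then there is a sequence $\bar r_N\to0$, depending only on $(\bar\beta_N)$, with the following property. Every problem satisfying* (A1)–(A2) *and $\beta_N\le\bar\beta_N$ for all $N$ has $r_N\le\bar r_N$ for all $N$. In particular, a problem with $\beta_N=o(N^{-2/3})$ is solvable.*

Call a problem *admissible* if $\beta_N\le\bar\beta_N$ for all $N$. The definition of a ladder says little about feasible points other than $x_0,\dots,x_n$. We use Ramsey's theorem to make the whole feasible set look alike along all subsequences. This is the device behind the spreading models of Brunel and Sucheston [5]. Alon et al. [1] use it in a similar way to prove lower bounds for private learning of thresholds.

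**Lemma 3.2** *Let $0<\kappa\le1$. Suppose that for all $n$ and all $\varepsilon>0$, some admissible problem has an $\varepsilon$-ladder of length $n$ with gap $\kappa$. Then there are nonempty compact sets $S_n\subset([0,1]^2)^n$, $n\ge1$, whose points $((a_t,b_t))_{t\le n}$ have the following properties.*

(S1) *Every subsequence of length $n$ of a point of $S_{n'}$ belongs to $S_n$.*

(S2) *Every point of $S_n$ has $a_t+b_t\ge\kappa$ for all $t$.*

(S3) *For each $s=0,\dots,n$, some point of $S_n$ has $a_t=0$ for $t\le s$ and $b_t=0$ for $t>s$.*

(S4) *The problem with feasible set $S_n$ and $2n$ scenarios, whose costs are the coordinates $a_t$ and $b_t$, is admissible.*

**Proof.** For a ladder and a set $I$ of $n$ of its indices, listed in increasing order, consider the compact set

$$S_I:=\big\{((a_t(x),b_t(x)))_{t\in I}:x\in S\big\}.$$

The nonempty compact subsets of $([0,1]^2)^n$ form a compact space under the Hausdorff distance of the maximum norm.

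Fix $q$. For each $n\le q$, partition that space into finitely many classes of diameter at most $1/q$, and color $I$ by the class of $S_I$. Start from a sufficiently long $(1/q)$-ladder and apply the finite Ramsey theorem for $n=1,\dots,q$ in turn. We obtain a $(1/q)$-ladder of length $q$ in which $S_I$ and $S_{I'}$ are within distance $1/q$ whenever $|I|=|I'|$.

Along a diagonal subsequence of $q$, the sets $S_{\{1,\dots,n\}}$ converge for every $n$. Call the limits $S_n$. Property (S1) follows from the Ramsey property. Properties (S2) and (S3) follow from (L1) and (L2).

In the problem with feasible set $S_I$, drawing a scenario amounts to drawing one of the measures $A_t,B_t$. If $\mu_1,\dots,\mu_N$ are the measures drawn, the sample optimal value is $v(\bar\mu)-N^{-1}\sum_iv(\mu_i)$. The second term contributes no bias, so this problem is admissible by lemma 2.1. Optimal values are Lipschitz continuous, with modulus one, in the Hausdorff distance. Hence (S4) holds in the limit. ∎

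**Lemma 3.3** *Suppose that there are compact sets $S_n$ satisfying* (S1)–(S4) *with $0<\kappa\le1$. Then $\liminf_NN^{2/3}\bar\beta_N>0$.*

**Proof.** We build a distribution under which the scenarios change gradually from type $a$ to type $b$. We then show that the sample problem profits from small shifts of an optimal solution.

Put $\eta:=\kappa/20$, fix an integer $k\ge1$, and let $m:=\eta/k$. Define masses and probabilities by

$$m_0=m_{k+1}=\tfrac12(1-\eta),\qquad m_1=\dots=m_k=m,$$

$$p_0=\eta,\qquad p_i=\eta+(i-1)(1-2\eta)/k,\quad i=1,\dots,k+1.$$

For $q\ge1$, divide the indices of $S_{(k+2)q}$ into consecutive groups $0,\dots,k+1$ of size $q$. The distribution $P_q$ selects group $i$ with probability $m_i$, then a uniformly distributed index $t$ in that group, and then the cost $b_t$ with probability $p_i$ or the cost $a_t$ with probability $1-p_i$. Write

$$c_i(a,b):=(1-p_i)a+p_ib=a-p_i(a-b).$$

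Let $V_q$ be the optimal value under $P_q$. The point given by (S3) with $s=q$ costs at most $\eta$ on each outer group. Therefore $V_q\le2\eta$.

*Step 1: a solution that is constant on groups.* Take an optimal solution under $P_q$. Let $\nu_i^q$ be the empirical distribution of its pairs $(a_t,b_t)$ in group $i$. Along a subsequence of $q$, each $\nu_i^q$ converges weakly to some $\nu_i$, and

$$V_q\to V:=\sum_im_i\int c_i\,d\nu_i .$$

Choose $z_i$ minimizing $c_i$ over the support of $\nu_i$. Then $\sum_im_ic_i(z_i)\le V$.

As $q$ grows, the number of pairs of group $i$ in any given neighborhood of $z_i$ tends to infinity. By (S1) and closedness of $S_n$,

$$(z_{i_1},\dots,z_{i_n})\in S_n\quad\text{whenever } i_1\le\dots\le i_n. \tag{3.2}$$

Thus, for any nondecreasing map $\iota$ of $\{0,\dots,k+1\}$ into itself, it is feasible to use $z_{\iota(i)}$ throughout group $i$. The expected cost $\sum_im_ic_i(z_{\iota(i)})$ is at least $V_q$ for every $q$, and hence at least $V$. So the identity map is the best choice of $\iota$, and its cost is exactly $V$. Changing a single value of the identity map gives

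$$c_i(z_i)\le c_i(z_{i+1}),\qquad c_{i+1}(z_{i+1})\le c_{i+1}(z_i),\qquad i=0,\dots,k. \tag{3.3}$$

*Step 2: the increments.* Let $\alpha_i$ and $\Delta_i$ be the increments of $a$ and of $a-b$ from $z_i$ to $z_{i+1}$. For $i=1,\dots,k$, the inequalities (3.3) read

$$p_i\Delta_i\le\alpha_i\le p_{i+1}\Delta_i. \tag{3.4}$$

In particular $\Delta_i\ge0$.

Since $c_1=c_0$, (3.3) gives $c_1(z_1)\le c_0(z_0)\le V/m_0\le4\eta/(1-\eta)$. Hence $z_1$ has $a\le5\eta$. By (S2) it has $a-b\le10\eta-\kappa=-\kappa/2$. Similarly $c_{k+1}(z_{k+1})\le V/m_{k+1}$, so $z_{k+1}$ has $b\le5\eta$ and $a-b\ge\kappa/2$. Therefore

$$\sum_{i=1}^k\Delta_i\ge\kappa. \tag{3.5}$$

*Step 3: fitting the sampling error.* For $1\le i\le k$, let $\zeta_i$ be the change in the cost of one random scenario when $z_i$ is replaced by $z_{i+1}$ on group $i$. Let $\bar\zeta_i$ be its average over a sample of size $N$. Their laws do not depend on $q$.

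By (3.2), any subset of these $k$ replacements can be made at once. We make those with $\bar\zeta_i<0$. This gives

$$\mathbb E\hat v_N\le V-\sum_{i=1}^k\mathbb E[\bar\zeta_i]_-,$$

where $[y]_-:=\max(-y,0)$. Using (S4) and letting $q\to\infty$ along the subsequence, we obtain

$$\bar\beta_N\ge\sum_{i=1}^k\mathbb E[\bar\zeta_i]_-. \tag{3.6}$$

The variable $\zeta_i$ equals $\alpha_i$ with probability $m(1-p_i)$, equals $\alpha_i-\Delta_i$ with probability $mp_i$, and is zero otherwise. By (3.4), the first two values have modulus between $\eta\Delta_i$ and $\Delta_i$, and

$$0\le\mathbb E\zeta_i\le m\Delta_i/k .$$

By the Cauchy–Schwarz inequality, the variance $\sigma_i^2$ of $\zeta_i$ is at least $(1-m)\mathbb E\zeta_i^2\ge\frac12m\eta^2\Delta_i^2$.

Suppose that $Nm\eta^2\ge8$ and $\Delta_i>0$. Then $U:=N(\bar\zeta_i-\mathbb E\zeta_i)$ satisfies

$$\mathbb EU^4\le3N^2\sigma_i^4+4\Delta_i^2N\sigma_i^2\le4N^2\sigma_i^4 .$$

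Hölder's inequality gives $\mathbb E|U|\ge(\mathbb EU^2)^{3/2}(\mathbb EU^4)^{-1/2}\ge\frac12\sqrt N\sigma_i$. Consequently

$$\mathbb E[\bar\zeta_i]_-\ \ge\ \frac{\mathbb E|U|}{2N}-\mathbb E\zeta_i\ \ge\ \Delta_i\left(\frac{\eta^{3/2}}{6\sqrt{kN}}-\frac{\eta}{k^2}\right). \tag{3.7}$$

The resulting lower bound is trivial when $\Delta_i=0$.

Choose $k=\lceil(144N/\eta)^{1/3}\rceil$. The second term in the parentheses is then at most half of the first, and $Nm\eta^2\ge8$ for large $N$. By (3.5)–(3.7),

$$\bar\beta_N\ge\frac{\kappa\,\eta^{3/2}}{12\sqrt{kN}}\ge\frac{\kappa\,\eta^{5/3}}{30}\,N^{-2/3}$$

for all large $N$. ∎

**Proof of theorem 3.1.** Let $\bar r_N$ be the supremum of $r_N$ over the admissible problems. This sequence is nonincreasing. Suppose that its limit exceeds some $\gamma>0$.

By (3.1), $\bar\beta_N$ takes arbitrarily small values. Choose $M$ with $\bar\beta_M\le\gamma/4$, choose $J$ with $M^22^{-J}\le\gamma/4$, and put $\kappa=\gamma/(2J)$. Given $n\ge2$ and $\varepsilon\in(0,1)$, choose $K$ with $\bar\beta_K\le\kappa\varepsilon/(8n^2)$. Some admissible problem has $r_{J(n-1)K}>\gamma$. By proposition 2.4 it has an $\varepsilon$-ladder with gap $\kappa$ and length at least $\kappa n/2$.

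The gap $\kappa$ does not depend on $n$ or $\varepsilon$. So lemmas 3.2 and 3.3 apply, and they contradict (3.1). ∎

## 4 Asymptotic normality of the optimal value without solvability

We now show that the exponent $2/3$ cannot be lowered. A *clique* of a graph is a set of pairwise adjacent vertices. A *hole* is an induced cycle of length at least four.

Januszkiewicz and Świątkowski [10, section 19] proved that, for every $k\ge6$, there are compact $k$-large simplicial pseudomanifolds of every dimension. Such a complex is the clique complex of its graph, and in terms of that graph the result reads as follows.

**Existence Theorem** ([10]). *For all integers $d\ge2$ and $k\ge6$ there is a nonempty finite graph such that:* (i) *every maximal clique has $d$ vertices,* (ii) *every clique with $d-1$ vertices lies in exactly two maximal cliques,* (iii) *there is no hole of length less than $k$.*

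A graph on $n$ vertices with no hole of length four has $O(n^2)$ maximal cliques (Farber [8]). We need an almost linear bound. Its proof combines the projection property of distance spheres, familiar from [10], with ball growing as in Awerbuch [2].

**Lemma 4.1** *Let $R$ be a positive integer. Suppose that a graph has $n\ge1$ vertices, no clique with more than $d$ vertices, and no hole of length at most $2R+1$. Then it has at most $2^{d^2}n^{1+d/R}$ nonempty cliques.*

**Proof.** Fix $n$ and $R$. Among the nonempty graphs with at most $n$ vertices that satisfy the other two assumptions, let $C(d)$ be the largest ratio of the number of nonempty cliques to the number of vertices. Clearly $C(1)=1$. It suffices to prove, for $d\ge2$, that

$$C(d)\le2^{d-1}n^{1/R}C(d-1). \tag{4.1}$$

Fix a vertex. Let $U_i$ be the set of vertices at distance $i$ from it, and let $W_i:=U_0\cup\dots\cup U_i$. For $y\in U_i$, $1\le i\le R$, let $\Lambda(y)$ be the set of its neighbors in $U_{i-1}$. This set is nonempty.

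Any two distinct vertices $p,p'\in U_{i-1}$ are joined by an induced path of length at most $2i-2$ with interior in $W_{i-2}$: take a shortest path in the subgraph induced on $W_{i-2}\cup\{p,p'\}$. No interior vertex of that path is adjacent to $U_i$. This has two consequences.

First, $\Lambda(y)$ is a clique. Indeed, the path between two nonadjacent vertices of $\Lambda(y)$, together with $y$, would be a hole of length at most $2i$. Hence $|\Lambda(y)|\le d-1$.

Second, if $y,y'\in U_i$ are adjacent, then $\Lambda(y)$ and $\Lambda(y')$ are nested. Otherwise take $p\in\Lambda(y)\setminus\Lambda(y')$ and $p'\in\Lambda(y')\setminus\Lambda(y)$. The path from $p$ to $p'$, together with $y'$ and $y$, would be a hole of length at most $2i+1$. Hence each nonempty clique in $U_i$ has a common neighbor in $U_{i-1}$, and so has at most $d-1$ vertices. The same size bound holds trivially in $U_0$.

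A nonempty clique in $W_r$, $r\le R$, consists of a nonempty clique in some $U_i$ together with a subset of $\Lambda(y)$, where $y$ is any vertex of that outermost part. (For $i=0$ the subset is empty.) So $W_r$ contains at most $2^{d-1}C(d-1)|W_r|$ nonempty cliques.

Since $|W_0|=1$ and $|W_R|\le n$, there is $r<R$ with $|W_{r+1}|\le n^{1/R}|W_r|$. The cliques that meet $W_r$ lie in $W_{r+1}$, so there are at most $2^{d-1}n^{1/R}C(d-1)|W_r|$ of them. Deleting $W_r$ and repeating the argument proves (4.1). ∎

For $d\ge2$ put $R_d:=2^{d^3}$. Let $\Gamma_d$ be a graph given by the Existence Theorem with $k=2R_d+2$, and consider an induced subgraph with $n$ vertices.

If $n\le R_d$, the subgraph has no holes at all. A graph without holes has at most as many maximal cliques as vertices (Fulkerson and Gross [9]). If $n>R_d$, then $2^{d^2}\le n^{1/d}$ and $d/R_d\le1/d$. So by lemma 4.1 the subgraph has at most $n^{1+2/d}$ maximal cliques.

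Let $\Gamma$ be the disjoint union of the graphs $\Gamma_d$. Below, $C_\delta$ denotes a constant that depends only on $\delta>0$ and on this fixed graph, and it may change from line to line. Only finitely many components have $2/d>\delta$. Therefore

$$\text{every induced subgraph of }\Gamma\text{ on at most }n\text{ vertices has at most }C_\delta n^{1+\delta}\text{ maximal cliques.} \tag{4.2}$$

We can now define the problem. Let $\Omega$ be the countable vertex set of $\Gamma$. Let $S$ be the closed convex hull of the indicators $1_K$ of the cliques of $\Gamma$, in the product topology of $[0,1]^\Omega$. Put

$$g(x,\omega):=\varphi(x_\omega),\qquad\varphi(t):=\tfrac13(1-t)(3-t). \tag{4.3}$$

One may think of $x$ as a choice of capacities. A unit demand then appears at a random vertex, and a shortfall $y$ costs $(y^2+2y)/3$. We have $\varphi(0)=1$, $\varphi(1)=0$, $\varphi''=2/3$, and $-4/3\le\varphi'\le-2/3$ on $[0,1]$. Assumptions (A1)–(A2) hold.

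Let $x_0$ and $\hat x_N$ be optimal solutions of (1.1) and (1.2). Let $\sigma^2(P)$ be the variance of $g(x_0,\omega)$, and let $\hat\sigma_N^2$ be the variance of $g(\hat x_N,\cdot)$ under $\hat P_N$. By strict convexity of $\varphi$, these do not depend on the choice of the solutions. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.2** *The convex problem* (4.3) *has the following properties.*

(i) *$r_N\ge5/12$ for every $N$.*

(ii) *For every $\delta>0$ and every $N$, $\beta_N\le C_\delta N^{-2/3+\delta}$.*

(iii) *For every $\sigma_0>0$, as $N\to\infty$,*

$$\sup_{P:\,\sigma(P)\ge\sigma_0}\ \sup_{t\in\mathbb R}\ \Big|\operatorname{Prob}\big\{N^{1/2}(\hat v_N-v(P))\le t\hat\sigma_N\big\}-\Phi(t)\Big|\to0. \tag{4.4}$$

By theorem 3.1, part (i) implies $\liminf N^{2/3}\beta_N>0$. So in fact $\beta_N=N^{-2/3+o(1)}$.

The cliques of $\Gamma$ form a class of infinite Vapnik–Chervonenkis dimension, so (ii) cannot come from uniform convergence. We show instead that the *nearly optimal* cliques form a small class. For a finitely supported measure $w$ on $\Omega$, let $\lambda$ be the largest $w$-mass of a clique, and define the *slack* of a clique $K$ by $s(K):=\lambda-w(K)$. The sampling step in the next proof is Dudley's [7].

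**Lemma 4.3** *Let $w(\Omega)\le2$, $0<\varepsilon\le1$ and $\delta>0$. Suppose that the cliques $K_1,\dots,K_m$ have slack at most $\varepsilon$, and that $w(K_i\triangle K_j)>6\varepsilon$ for $i\ne j$. Then $m\le C_\delta\varepsilon^{-1-\delta}$.*

**Proof.** We may assume $m\ge2$. Let $K,K'$ be two of the cliques. Then

$$w(K\cup K')=\tfrac12\big[w(K)+w(K')+w(K\triangle K')\big]>\lambda+2\varepsilon. \tag{4.5}$$

For $y\in K$, let $F(y)$ be the set of vertices of $K'$ that are neither equal nor adjacent to $y$. These sets are nested. Indeed, if $p\in F(y)\setminus F(y')$ and $p'\in F(y')\setminus F(y)$, then $y,y',p,p'$ is a hole of length four.

Put

$$U:=\{y\in K:w(F(y))\ge\varepsilon\},\qquad F:=\bigcup_{y\in K\setminus U}F(y).$$

By nestedness, $w(F)<\varepsilon$. The set $(K\setminus U)\cup(K'\setminus F)$ is a clique, so its mass is at most $\lambda$. By (4.5), $w(U)>\varepsilon$. Again by nestedness, $U':=\bigcap_{y\in U}F(y)$ has mass at least $\varepsilon$. Thus $U\subset K$ and $U'\subset K'$ are disjoint sets of mass at least $\varepsilon$ with no edges between them.

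Taken over all pairs of cliques, there are at most $m^2$ such sets. Draw $\ell:=\lceil2\varepsilon^{-1}\ln(2m^2)\rceil$ vertices independently from $w/w(\Omega)$. Each set is missed with probability at most $e^{-\ell\varepsilon/2}\le1/(2m^2)$. So some set of at most $\ell$ vertices meets all of them.

In the subgraph induced on this set, no clique contains the traces of two different $K_i$. By (4.2),

$$m\le C_\delta(\varepsilon^{-1}\ln m)^{1+\delta},$$

and hence $m\le C_\delta\varepsilon^{-1-2\delta}$. Since $\delta$ is arbitrary, the lemma follows. ∎

**Proof of theorem 4.2.** (i) This is the leave-one-out argument of Daniely and Shalev-Shwartz [6]. Fix a method and $d$. Choose a maximal clique $K$ of $\Gamma_d$ uniformly at random, and let $P$ be uniform on $K$. Then $v(P)=0$.

Let $\omega$ be one further draw from $P$. With probability $(1-1/d)^N$ it does not occur in the sample. On this event, condition on the sample, on the output $x$ of the method, and on the set $K\setminus\{\omega\}$. Then $\omega$ is equally likely to be either of the two vertices $y,y'$ which complete that set to a maximal clique.

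These two vertices are not adjacent, because $\Gamma_d$ has no clique with $d+1$ vertices. So $x_y+x_{y'}\le1$. The function $\varphi$ is convex and decreasing, so the conditional expected cost is at least $\varphi(1/2)=5/12$. Thus

$$\mathbb E\,g(\tilde x_N,P)\ge\tfrac5{12}(1-1/d)^N. \tag{4.6}$$

Letting $d\to\infty$ proves (i).

(ii) We may assume $\delta<1/2$. We first bound the effect of discarding a random half of a fixed sample.

Fix points $\omega_1,\dots,\omega_n$, $n\ge2$, with empirical measure $P_n$. Let $\xi=(\xi_1,\dots,\xi_n)$ be a vector of independent symmetric signs, and put $\mu:=n^{-1}\sum_i(1-\xi_i)\delta_{\omega_i}$. We claim that

$$v(P_n)-\mathbb E_\xi v(\mu)\le C_\delta n^{-2/3+\delta}. \tag{4.7}$$

Identify $x$ with the vector $(x_{\omega_i})_{i\le n}$, and use the inner product $\langle x,y\rangle=n^{-1}\sum_ix_iy_i$. Let $\mathcal C$ be the family of maximal cliques of the subgraph induced on the points $\omega_i$. Let $X$ be the convex hull of their indicators. Since $\varphi$ is decreasing, both $v(P_n)$ and $v(\mu)$ are minima over $X$.

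Let $x^*\in X$ be optimal for $P_n$, and put

$$w:=n^{-1}\sum_i|\varphi'(x_i^*)|\,\delta_{\omega_i}.$$

Then $\frac23P_n\le w\le\frac43P_n$. The first order optimality condition says that $\int x^*dw=\lambda$. For a convex combination $x=\sum_{K\in\mathcal C}\nu_K1_K$, Taylor's formula is exact and gives

$$h(x):=g(x,P_n)-v(P_n)=\sum_K\nu_Ks(K)+\tfrac13\|x-x^*\|^2. \tag{4.8}$$

We use the contraction inequality in the following form (Meir and Zhang [16]). If $\psi$ is Lipschitz with modulus $L$ and $h$ is any bounded function on $X$, then

$$\mathbb E\sup_{x\in X}\Big[\sum_i\xi_i\psi(x_i)-h(x)\Big]\le\mathbb E\sup_{x\in X}\Big[L\sum_i\xi_ix_i-h(x)\Big].$$

Applied to $\psi=\varphi/n$, it yields

$$v(P_n)-\mathbb E_\xi v(\mu)=\mathbb E_\xi\max_{x\in X}\Big[n^{-1}\sum_i\xi_i\varphi(x_i)-h(x)\Big]\le\mathbb E_\xi\max_{x\in X}\big[\tfrac43\langle\xi,x\rangle-h(x)\big]. \tag{4.9}$$

The right hand side is an offset complexity of the kind studied in [13]. As in Makovoz [15], we split the generators of $X$ into a low dimensional part and a small remainder.

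Put $\varepsilon_j:=2^jn^{-1/3}$ for $j\ge0$. For each $j$ with $\varepsilon_j\le1$, choose a maximal subfamily of $\mathcal C$ with slacks at most $\varepsilon_j$ and pairwise distances $w(K\triangle K')>6\varepsilon_j$. Let $E$ be the span of the indicators of all the chosen cliques. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $E$ and its complement. By lemma 4.3,

$$\dim E\le C_\delta n^{(1+\delta)/3}.$$

For $K\in\mathcal C$, take the least $j$ with $s(K)\le\varepsilon_j$. Then $\varepsilon_j\le n^{-1/3}+2s(K)$, and

$$\|\Pi^\perp1_K\|^2\le9\varepsilon_j\le9n^{-1/3}+18s(K). \tag{4.10}$$

If $\varepsilon_j\le1$, the first inequality follows from maximality of the subfamily and from $P_n\le\frac32w$. If $\varepsilon_j>1$, it is trivial.

Define

$$Z:=\max_{K\in\mathcal C}\frac{\sqrt n\,|\langle\xi,\Pi^\perp1_K\rangle|}{\|\Pi^\perp1_K\|},$$

with $0/0=0$. By Hoeffding's inequality and (4.2), $\mathbb EZ^2\le2\ln(2|\mathcal C|)+2\le C_\delta\ln n$. Now write

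$$\langle\xi,x\rangle=\langle\Pi\xi,x^*\rangle+\langle\Pi\xi,x-x^*\rangle+\sum_K\nu_K\langle\xi,\Pi^\perp1_K\rangle .$$

The first term does not depend on $x$ and has mean zero. The second is controlled by the quadratic part of (4.8):

$$\tfrac43\langle\Pi\xi,x-x^*\rangle-\tfrac13\|x-x^*\|^2\le\tfrac43\|\Pi\xi\|^2,\qquad\mathbb E\|\Pi\xi\|^2=n^{-1}\dim E .$$

The third is controlled by the slacks. By (4.10), for each $K\in\mathcal C$,

$$\tfrac43\langle\xi,\Pi^\perp1_K\rangle-s(K)\le4Zn^{-2/3}+Z\sqrt{32s(K)/n}-s(K)\le4Zn^{-2/3}+8Z^2/n .$$

Inserting these bounds into (4.9) proves (4.7).

Now let $n=2N$, and let the $\omega_i$ be an i.i.d. sample from an arbitrary $P$. The number $M$ of negative signs is binomial with parameters $2N$ and $1/2$. Given $M\ge1$, the measure $\mu$ is $M/N$ times the empirical measure of an i.i.d. sample of size $M$. If $M=0$, then $\mu=0$.

Since $\mathbb EM=N$, the expectation of the left hand side of (4.7) equals

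$$\mathbb E\Big[\frac MN\big(\beta_M(P)-\beta_{2N}(P)\big);\ M\ge1\Big].$$

The bias is nonincreasing, and $\mathbb E[M/N;\,M\le N]=1/2$. Consequently

$$\beta_N(P)-\beta_{2N}(P)\le C_\delta N^{-2/3+\delta}.$$

Because $\Omega$ is countable, $\hat P_N\to P$ in total variation with probability one, and so $\beta_N(P)\to0$. Summing the last inequality over $N,2N,4N,\dots$ proves (ii).

(iii) The difference $\rho_N:=g(x_0,\hat P_N)-\hat v_N$ is nonnegative and has mean $\beta_N(P)$. By (ii),

$$\sup_P\mathbb E\big[N^{1/2}\rho_N\big]\to0 .$$

Optimality of $\hat x_N$ and Taylor's formula give $\frac13\|x_0-\hat x_N\|^2\le\rho_N$ in the norm of $L_2(\hat P_N)$. Hence $\hat\sigma_N$ differs by at most $\frac43\sqrt{3\rho_N}$ from the standard deviation of $g(x_0,\cdot)$ under $\hat P_N$. The costs are bounded, so $\hat\sigma_N\to\sigma(P)$ in probability, uniformly in $P$.

Now (4.4) follows from the Berry–Esseen theorem for the average $g(x_0,\hat P_N)$. ∎

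## 5 Examples and a discussion

The two theorems have a finite dimensional consequence. Call a family of problems *uniformly solvable* if the supremum of $r_N$ over the family tends to zero.

**Corollary 5.1** *Let $C>0$ and $\alpha>0$. Consider the problems that satisfy* (A1)–(A2) *and $\beta_N\le CN^{-\alpha}$ for all $N$. This family is uniformly solvable if $\alpha>2/3$. It is not uniformly solvable if $\alpha<2/3$, even when restricted to convex quadratic programs over polytopes with finitely many scenarios.*

**Proof.** The first assertion follows from theorem 3.1. For the second, restrict the problem (4.3) to the vertices of $\Gamma_d$. Its feasible set is then a polytope. It inherits the bound in theorem 4.2(ii), with $\delta=2/3-\alpha$ and a constant independent of $d$. Multiply the costs by $\min(1,C/C_\delta)$, and let $d\to\infty$ in (4.6). ∎

Each of these finite problems has Lipschitz continuous costs on a compact subset of a Euclidean space, so the first order theory of [18] applies to it. The sample size needed to estimate its optimal value to a given accuracy is bounded independently of $d$. For the unscaled costs, however, (4.6) shows that a worst case regret below $5/24$ requires more than $d/2$ observations.

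The distributions used in (4.6) have $\sigma(P)=0$, but this is inessential. For $d\ge3$, put mass $9/10$ uniformly on $K$ and mass $1/10$ on a fixed vertex of $\Gamma_2$. The first order condition shows that $1_K$ is still optimal, so $v(P)=1/10$ and $\sigma(P)=3/10$. A sample from this mixture can be simulated from a uniform sample on $K$. By (4.6), the worst case regret over these distributions is at least

$$\frac9{10}\cdot\frac5{12}-\frac1{10}>\frac14 .$$

So the problem remains unsolvable on a class of distributions over which the usual confidence interval for the optimal value is uniformly asymptotically exact.

Theorem 3.1 also has a reading for maximum likelihood. Consider a model with a compact parameter set and uniformly bounded log-densities that are continuous in the parameter. Take the negative log-density as the cost, which fits (A2) after rescaling. Up to that scale, $2N\beta_N(P)$ is the expected log-likelihood ratio statistic at the best fitting parameter. Suppose that this expectation is $o(N^{1/3})$ uniformly over all $P$, including the misspecified ones. Then some randomized estimator has excess Kullback–Leibler risk tending to zero uniformly. No identifiability, smoothness or entropy condition is needed.

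Two questions remain open. First, we have not decided whether $\beta_N=O(N^{-2/3})$ implies solvability. Second, the method in theorem 3.1 comes from a minimax argument and its rate from Ramsey's theorem and compactness. We do not know whether a polynomial bound on the bias, even $\beta_N=O(N^{-1})$, implies a polynomial bound on the regret under (A1)–(A2) alone.
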